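# Gaussian Decoupling Property of Dithered MAP Estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study MAP estimation of $x$ from $y=Ax+z$, where $A$ is right-rotationally invariant with bounded spectrum and the utility function need not be convex. Under replica symmetry breaking, the replica method predicts a decoupled channel with non-Gaussian interference. We prove that the channel is Gaussian once the estimator is averaged over a weak white dither added to the matched filter output. For any utility function whose domain lies in a ball of radius $O(\sqrt n)$, separable or not, an explicit debiased average has Gaussian errors in empirical distribution, at a polynomial rate. For separable utility functions on a compact alphabet, i.i.d. sources, Gaussian noise and a suitable two-level dither, every large-system limit is a Gaussian channel followed by a monotone scalar estimator. Under an edge condition on the spectrum, its parameters satisfy the replica symmetric equations. If the limiting spectrum is moreover not a point mass, then for finite alphabets and for box-constrained $\ell_p$ recovery, $0\le p<1$, averaging lowers the mean square error of the dithered estimator by a constant, however weak the averaged part of the dither is. No replica assumption is used.

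## I. Introduction

Let a source vector $x\in\mathbb R^n$ be observed through

$$y=Ax+z,\tag{1}$$

where $A$ is a random $k\times n$ matrix and $z$ is noise. A postulated maximum-a-posteriori (MAP) estimator returns

$$\hat x=\arg\min_v\Big[\tfrac12|y-Av|^2+u(v)\Big],\tag{2}$$

with the estimation parameter absorbed in the utility function $u$. Maximum likelihood detection, best subset selection and the LASSO have this form. The estimator decouples if, for large $n$, the pairs $(x_j,\hat x_j)$ behave like the input and output of a scalar channel followed by a scalar estimator.

Under replica symmetry (RS), the replica method gives a Gaussian scalar channel [3], [4]. Bereyhi, Müller and Schulz-Baldes [1], [2] carried the calculation to rotationally invariant matrices and to $b$ steps of replica symmetry breaking (RSB). They found one Gaussian noise term and $b$ interference terms correlated with the input, and they asked how far the latter are from Gaussian. Their picture raises an operational question: can the receiver get rid of the interference?

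To our knowledge, rigorous Gaussian decoupling in this regime has required convexity or a stability condition in its place. It was proved for the LASSO in [5]. Debiased convex estimators were shown to be Gaussian in [6] for Gaussian matrices, and in [7] for rotationally invariant matrices and separable $u$. The nonconvex analysis in [8] needs a Lipschitz scalar estimator, which excludes finite alphabets and the $\ell_0$ norm. Discontinuous scalar estimators are allowed in [9], but that work describes message passing iterates rather than global minimizers. The free energy of orthogonally invariant Ising models was recently determined in [10]; we use no such formula.

In this paper, we add weak white noise to $A^{\mathsf T}y$, solve (2) exactly, and average over the added noise. For right-rotationally invariant $A$ with bounded spectrum, we prove the following.

1. For every $u$ whose domain lies in a ball of radius $O(\sqrt n)$, a debiased average has Gaussian errors (Proposition 1).
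2. For separable $u$ on a compact alphabet, an i.i.d. source and Gaussian noise, the average over a vanishing part of the dither decouples along subsequences into a Gaussian channel and a monotone scalar estimator. Under an edge condition, the RS equations hold (Proposition 2).
3. If, in addition, $u$ is sufficiently nonconvex and the limiting spectrum is not a point mass, the average has strictly smaller mean square error than the dithered estimates being averaged (Proposition 3).

Averaging perturbed estimators is the idea behind bagging [11] and perturb-and-MAP [12], and the smoothing identities (4) appear in [13]. Our guide was mixed $p$-spin models, where the overlap of perturbed ground states concentrates [14] and the center of the near-optimal states is found by message passing [15]. Lemma 1 combines the use of Stein's formula in [6] with Stein's method on compact groups [16]. Lemma 2 is close in spirit to [17]. The vector $d$ in Section IV is the divergence-free estimate of [18], and the mechanism behind Proposition 3 is the instability of [19].

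**Notation:** $|\cdot|$ is the Euclidean or Frobenius norm, $\langle a,b\rangle=a^{\mathsf T}b/n$ and $\|a\|^2=\langle a,a\rangle$. The standard basis is $(e_j)$, and $\pi$ is the standard Gaussian density. We write $J=A^{\mathsf T}A$ and $\tau(\varphi)=n^{-1}\mathrm{Tr}\,\varphi(J)$. The letter $\lambda$ denotes the spectral variable, so $\tau(\lambda)=n^{-1}\mathrm{Tr}J$. Constants $C$ may change from line to line, and never depend on $n$ or on the dither level $\varepsilon$.

## II. Problem Formulation

Fix $c,K\ge1$. The first result needs only the following constraints.

(a) $A=A_0O$, where $O$ is Haar orthogonal and independent of $(A_0,x,z)$. The eigenvalues of $J$ lie in $[0,c]$, and $\tau(\lambda)\ge1/K$.

(b) $\|x\|\le K$ and $\|A^{\mathsf T}z\|\le K$.

(c) $u:\mathbb R^n\to(-\infty,\infty]$ is lower semicontinuous, with nonempty domain contained in $\{\|v\|\le K\}$.

For large-system limits, the bounds in (a) and (b) need only hold with probability tending to one. We then add two constraints.

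(d) The domain of $u$ is $\mathbb X^n$ for a fixed compact $\mathbb X\subset[-K,K]$, and $u(v)=\sum_ju(v_j)$ for a fixed lower semicontinuous $u:\mathbb X\to\mathbb R$.

(e) $x$ is i.i.d. with law $\mathrm p_x$ of finite second moment, $z\sim\mathcal N(0,\sigma_0^2I)$, and $A_0,x,z$ are independent. The eigenvalue distribution of $J$ converges in probability to a deterministic law $F$.

The last two constraints are used only where stated.

(f) The smallest eigenvalue of $J$ converges in probability to $\lambda_-=\min\operatorname{supp}F$, and $\int(\lambda-\lambda_-)^{-2}dF=\infty$.

(g) $F$ is not a point mass, and $u(v)+cv^2/2$, extended by $+\infty$ outside $\mathbb X$, is not convex.

Constraint (f) holds for i.i.d. Gaussian and row-orthogonal matrices with $k$ proportional to $n$. The condition on $u$ in (g) holds for every finite alphabet with at least two symbols. It also holds for positive multiples of the $\ell_0$ norm and of $|v|^p$, $0<p<1$, on $[-K,K]$.

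## III. Gaussian Decoupling Principle

With $b=A^{\mathsf T}y$, the estimate (2) is the maximizer in

$$G(b,J)=\max_v\Big[b^{\mathsf T}v-\tfrac12v^{\mathsf T}Jv-u(v)\Big].\tag{3}$$

Let $h\in\mathbb R^n$ be a *common dither*, let $g\sim\mathcal N(0,I)$, and let $\varepsilon\in(0,1]$. Denote by $v_g$ the maximizer with $b+h+\sqrt\varepsilon g$ in place of $b$. Since $G$ is convex and Lipschitz in $b$, this maximizer is unique for almost every $g$. The convex function $G_\varepsilon(\cdot,J)=\mathsf E_gG(\cdot+\sqrt\varepsilon g,J)$ has, at $b+h$, the gradient and Hessian

$$m=\mathsf E_gv_g=\varepsilon^{-1/2}\mathsf E_g[gG],\qquad H=\varepsilon^{-1/2}\mathsf E_g[v_gg^{\mathsf T}]\succeq0.\tag{4}$$

Bessel's inequality gives $|H|^2\le K^2n/\varepsilon$. Define

$$T_\varphi=\varepsilon^{-1/2}\langle g,\varphi(J)v_g\rangle,\qquad \nu(\varphi)=\mathsf E_gT_\varphi=n^{-1}\mathrm{Tr}[\varphi(J)H].$$

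Thus $\nu$ is a positive measure on $[0,c]$. We denote its mass by $\chi$. Set

$$\alpha_g=1+T_{c-\lambda},\qquad\beta_g=\tau(\lambda)+T_{\lambda(c-\lambda)},$$

and let $\alpha,\beta$ be their averages over $g$. Positivity of $\nu$ gives $\alpha\ge1$ and $1/K\le\beta\le c\alpha$. With $\kappa=\beta/\alpha$, the receiver can form

$$\tilde x=\beta^{-1}\mathsf E_g\big[\beta_gv_g+\alpha_gA^{\mathsf T}(y-Av_g)\big],\qquad t=\kappa m+A^{\mathsf T}(y-Am)+h.\tag{5}$$

A *two-level dither* has a fixed total variance $\varepsilon_0\in(0,1]$ and an independent common part $h\sim\mathcal N(0,(\varepsilon_0-\varepsilon)I)$. The law of $v_g$ then does not depend on $\varepsilon$. Its cost in (2) exceeds the minimum by at most $2Kn\|h+\sqrt\varepsilon g\|$, which is small compared with $n$ when $\varepsilon_0$ is small. We call the dither *vanishing* if $\log\varepsilon$ is drawn uniformly from $[\log\varepsilon_-,\log\varepsilon_+]$, where

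$$\varepsilon_-\ge n^{-1/20},\qquad\varepsilon_+\to0,\qquad\varepsilon_+/\varepsilon_-\to\infty.\tag{6}$$

The single user system is

$$Y=\kappa X+\rho Z,\qquad\hat X=\eta(Y).\tag{7}$$

Here $X\sim\mathrm p_x$ and $Z\sim\mathcal N(0,1)$ are independent, and $\eta$ is nondecreasing. With $q=\mathsf E(\hat X-X)^2$ and $D(\lambda)=1+\chi(\lambda-\kappa)$, its fixed point equations are

$$\chi\rho=\mathsf E[Z\hat X],\qquad\int\frac{\lambda-\kappa}{D(\lambda)}\,dF=0,\tag{8}$$

$$\rho^2=\int\frac{\sigma_0^2\lambda+\varepsilon_0+(q-\chi^2\rho^2)(\lambda-\kappa)^2}{D(\lambda)^2}\,dF.\tag{9}$$

In terms of the R-transform of $F$, these give $\kappa=\mathrm R_J(-\chi)$ and $\rho^2=\varepsilon_0+\partial_\chi\{(\sigma_0^2\chi-q)\mathrm R_J(-\chi)\}$. They are the RS equations of [1], with the dither added to the noise and with $\eta$ in place of the scalar MAP estimator.

The Gaussian decoupling principle has three parts:

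- Under (a)–(c), the entries of $\tilde x-x$ are empirically Gaussian.
- Under (a)–(f) and a vanishing dither, every limit law of $(x_j,t_j,m_j)$ is that of $(X,Y,\hat X)$ in (7)–(9).
- Under (a)–(g) and a two-level dither, $m$ is strictly more accurate than $v_g$.

Each part is stated precisely at the end of its derivation.

## IV. Derivation of Gaussian Decoupling Principle

Unless stated otherwise, we condition on $(A_0,x,z)$ satisfying (a) and (b), and take $n\ge3$.

**Divergence on the Orthogonal Group:** Let $X_{jl}=e_je_l^{\mathsf T}-e_le_j^{\mathsf T}$, and let $\delta_{jl}\Phi(O)$ be the derivative of $\Phi(Oe^{sX_{jl}})$ at $s=0$. Haar invariance gives $\mathsf E\,\delta_{jl}\Phi=0$. For $l,l'\ne j$, we have $[\delta_{jl},\delta_{jl'}]=-\delta_{ll'}$. For a $C^1$ field $U:\mathrm O(n)\to\mathbb R^n$, define

$$(\mathcal DU)_j=\frac1n\sum_l\delta_{jl}U_l,\qquad N_j^2=\sum_l|\delta_{jl}U|^2.$$

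**Lemma 1.** *Let $f=\mathcal DU$. Then*

$$\mathsf Ef_j^2\le\mathsf E\Big[\frac{2|U||f|}{n}+\frac{|U|N_j+N_j^2}{n^2}\Big].\tag{10}$$

*Suppose that $\|U\|,\|f\|\le L$ and $\sum_jN_j^2\le L^2n^2$ everywhere. Then, for deterministic $a_j\in\mathbb C$ with $|a_j|\le1$,*

$$\mathsf E\big|\langle U,f\rangle-\|f\|^2\big|\le CL^2n^{-1/8},\tag{11}$$

$$\mathsf E\sup_{|\omega|\le\Omega}\Big|\frac1n\sum_ja_j\big(e^{i\omega f_j}-e^{-\omega^2\|f\|^2/2}\big)\Big|\le C(1+L\Omega)^3n^{-1/8}.\tag{12}$$

*Proof.* First let $U$ be smooth. Put $\Gamma=\langle U,f\rangle$ and $V_j=n^{-1}\sum_lU_l\delta_{jl}$. Integration by parts gives $\mathsf E[f_j\Phi]=-\mathsf E[V_j\Phi]$. The commutation relation gives

$$n^2(V_jf_j+\Gamma)=\sum_{l,l'}U_l\,\delta_{jl'}\delta_{jl}U_{l'}+nU_jf_j-\sum_lU_l\,\delta_{jl}U_j.$$

Multiply by $\Phi$ and integrate $\delta_{jl'}$ by parts. With $|\delta_j\Phi|^2=\sum_l|\delta_{jl}\Phi|^2$, we obtain

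$$\big|\mathsf E[\Phi(V_jf_j+\Gamma)]\big|\le\mathsf E\Big[|\Phi|\Big(\frac{|U_jf_j|}n+\frac{|U|N_j+N_j^2}{n^2}\Big)+\frac{|U|N_j|\delta_j\Phi|}{n^2}\Big].\tag{13}$$

Since $\mathsf Ef_j^2=-\mathsf EV_jf_j$, the choice $\Phi=1$ proves (10). It extends to $C^1$ fields by approximation. Write $\mathcal E(\Phi)=\mathsf E\sum_{j,l}|\delta_{jl}\Phi|^2$. Summing (10) over $j$ gives

$$\mathsf E|\mathcal DU|^2\le C\big(\mathsf E|U|^2+n^{-2}\mathcal E(U)\big).\tag{14}$$

Now scale to $L=1$. The Markov semigroup $P_s=\exp(s\sum_{j,l}\delta_{jl}^2)$ commutes with every $\delta_{jl}$, so it preserves the three pointwise bounds. Take $s=n^{-3/2}$. The spectral theorem and (14) give

$$\mathsf E|U-P_sU|^2\le\sqrt n,\qquad\mathsf E|f-P_sf|^2\le C\sqrt n,\qquad\mathcal E(P_sf)\le n^{5/2}.$$

Temporarily replace $(U,f)$ by $(P_sU,P_sf)$. Let $\psi(r)=e^{i\omega r}$ and $\Lambda=1+|\omega|$, or let $\psi(r)=r$ and $\Lambda=1$. Define

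$$S=\frac1n\sum_ja_j\big(f_j\psi(f_j)-\Gamma\psi'(f_j)\big).$$

Then $|S|\le C\Lambda$ and $|\delta_{jl}S|\le C\Lambda^2(\|\delta_{jl}f\|+\|\delta_{jl}U\|)$. Hence $\mathcal E(S)\le C\Lambda^4n^{3/2}$. With $\Phi_j=\bar S\psi'(f_j)$, integration by parts gives

$$\mathsf E|S|^2=-\frac1n\sum_ja_j\,\mathsf E\big[\psi(f_j)V_j\bar S+\Phi_j(V_jf_j+\Gamma)\big].$$

Cauchy–Schwarz and (13) bound this by

$$Cn^{-1}\mathcal E(S)^{1/2}+C\Lambda^2n^{-1}+Cn^{-3/2}\big(\Lambda\mathcal E(S)^{1/2}+\Lambda^3\mathcal E(f)^{1/2}\big)\le C\Lambda^3n^{-1/4}.$$

Undoing the smoothing changes $S$ by at most $C\Lambda^2n^{-1/4}$ in $L^1$. So $\mathsf E|S|\le C\Lambda^2n^{-1/8}$ for the original field. Taking $\psi(r)=r$ and $a_j=1$ gives (11).

Finally, $\Psi(\omega)=n^{-1}\sum_ja_je^{i\omega f_j}$ satisfies

$$\Psi'+\|f\|^2\omega\Psi=iS+(\|f\|^2-\Gamma)\omega\Psi.$$

Integrating this equation from zero gives (12). ∎

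**Arbitrary Utility Functions:** Fix $h$, and put

$$\zeta=A^{\mathsf T}z,\qquad w_g=v_g-x,\qquad p_g=b-Jv_g=\zeta-Jw_g.$$

Let $w,p$ be the averages of $w_g,p_g$ over $g$. We have $\delta_{jl}J=JX_{jl}-X_{jl}J$ and $\delta_{jl}\zeta=-X_{jl}\zeta$. Up to a term independent of $g$, the dithered maximum equals

$$\max_v\Big[-\tfrac12(v-x)^{\mathsf T}J(v-x)+\zeta^{\mathsf T}(v-x)+(h+\sqrt\varepsilon g)^{\mathsf T}v-u(v)\Big].$$

Wherever the maximizer is unique, it is continuous in $O$, and the derivative $\delta_{jl}$ of this maximum is $-w_g^{\mathsf T}X_{jl}p_g$. By (4) and dominated convergence, $m$ is $C^1$ in $O$, with

$$\delta_{jl}m=-\varepsilon^{-1/2}\,\mathsf E_g\big[g\,(w_{g,j}p_{g,l}-w_{g,l}p_{g,j})\big].\tag{15}$$

Bessel's inequality gives $\sum_l|\delta_{jl}m|^2\le Cn\varepsilon^{-1}\mathsf E_g[w_{g,j}^2+p_{g,j}^2]$.

Write $\varphi$ for $\varphi(J)$, where $\varphi$ is a polynomial. For a constant vector $a$, direct summation gives

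$$\mathcal D(\varphi a)=\varphi a-\tau(\varphi)a,\qquad\mathcal D(\varphi\zeta)=(1-1/n)\varphi\zeta.\tag{16}$$

By (15), the dependence of $m$ on $O$ contributes $\varepsilon^{-1/2}\mathsf E_g[p_g\langle g,\varphi w_g\rangle-w_g\langle g,\varphi p_g\rangle]$ to $\mathcal D(\varphi w)$. Substituting $w_g=v_g-x$ and $p_g=b-Jv_g$ yields the exact identity

$$\mathcal D(\varphi w)=\varphi w-\tau(\varphi)w+\mathsf E_g[T_\varphi p_g+T_{\lambda\varphi}w_g]+n^{-1}(JH\varphi x-H\varphi b).\tag{17}$$

The fields $\varphi w$, $\varphi\zeta$ and $\varphi a$, with $\|a\|\le C$, therefore satisfy the hypotheses of Lemma 1 with $L=C/\sqrt\varepsilon$.

Let $Q=cI-J$ and $W=\zeta+Qw$. Equations (16) and (17) give

$$\mathcal DW=\mathsf E_g[\alpha_gp_g+\beta_gw_g]+r_1=\beta(\tilde x-x)+r_1,\tag{18}$$

where $r_1=n^{-1}(JHQx-HQb-\zeta)$ and $|r_1|\le C/\sqrt\varepsilon$. For later use, $\delta_{jl}W=-X_{jl}W+QX_{jl}w+Q\delta_{jl}m$ gives

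$$N_j(W)^2\le Cn\varepsilon^{-1}\big(1+\mathsf E_g[w_{g,j}^2+p_{g,j}^2]\big).\tag{19}$$

Apply (12) to $W$ at the frequency $\omega/\beta$, whose modulus is at most $K|\omega|$. Applying (11) to $W$ and to $W+x$ bounds $\langle x,\mathcal DW\rangle$, because $\mathcal Dx=0$. We conclude the following.

**Proposition 1.** *Let (a)–(c) hold, and let $\sigma=\|\tilde x-x\|$. For every fixed $h$, every $\varepsilon\in(0,1]$ and $\omega\in\mathbb R$, and all weights $|a_j|\le1$ independent of $O$,*

$$\mathsf E\Big|\frac1n\sum_ja_j\Big(e^{i\omega(\tilde x_j-x_j)}-e^{-\omega^2\sigma^2/2}\Big)\Big|\le C(1+|\omega|)^3\varepsilon^{-3/2}n^{-1/8}.$$

*Moreover, $\mathsf E\big|\sigma^2-\|\tilde x\|^2+\|x\|^2\big|\le C\varepsilon^{-1}n^{-1/8}$. The constant $C$ depends only on $c$ and $K$.*

The weights $a_j=e^{i\omega'x_j}$ show that the error is asymptotically independent of the source. For $\varepsilon\ge n^{-1/20}$, the variance $\sigma^2$ is bounded in probability, by (11).

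If the noise is white Gaussian with known variance and $k=O(n)$, then $(|y|^2-k\sigma_0^2)/\mathrm{Tr}J$ consistently estimates $\|x\|^2$. So $\sigma$ can be estimated from the data. Whenever $\sigma$ stays away from zero, the usual Gaussian intervals around $\tilde x_j$ asymptotically cover the nominal fraction of the source entries. This includes best subset selection under a norm constraint.

**Vanishing Dither:** From now on, assume (a)–(e) and a vanishing two-level dither. Expectations include $h$ and $\varepsilon$. By (6), the errors in Lemma 1 tend to zero. Let $V=\mathrm{Cov}_g(v_g)$.

**Lemma 2.** *We have $\mathsf E|V|_{\rm op}/n\to0$. For every polynomial $\varphi$, both $T_\varphi-\nu(\varphi)$ and $\nu(\varphi)-\langle h,\varphi m\rangle/\varepsilon_0$ tend to zero in $L^2$.*

*Proof.* Let $B_s$ be a Brownian motion in $\mathbb R^n$. The martingale $\nabla G_{\varepsilon_0-s}(b+B_s,J)$ has norm at most $K\sqrt n$, and its diffusion matrix is the Hessian. Hence $\int_0^{\varepsilon_0}\mathsf E[|H|^2\mid\varepsilon]\,d\varepsilon\le K^2n$. For our random $\varepsilon$, this gives

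$$\mathsf E[\varepsilon|H|^2]/n\le K^2/\log(\varepsilon_+/\varepsilon_-)\to0.\tag{20}$$

Fix the data and a unit vector $e$, and write $g=se+g'$ with $g'\perp e$. The function $\psi(s)=\varepsilon^{-1/2}G(b+h+\sqrt\varepsilon g,J)$ is convex. It satisfies $\psi'(s)=e^{\mathsf T}v_g$ and $\mathsf E_{g'}\int\pi\,d\psi'=\sqrt\varepsilon\,e^{\mathsf T}He$.

Let $S=(\psi(L)-\psi(-L))/(2L)$. This is a $K\sqrt n/L$-Lipschitz function of $g'$, so its variance is at most $K^2n/L^2$. For $|s|<L$, convexity gives $|\psi'(s)-S|\le\int\pi\,d\psi'/\pi(L)$. Always $|\psi'(s)-S|\le2K\sqrt n$, and $\mathsf P(|s|\ge L)\le L^{-2}$. Therefore

$$\frac{|V|_{\rm op}}n\le\frac{10K^2}{L^2}+\frac{4K}{\pi(L)}\sqrt{\frac{\varepsilon|H|^2}{n}}.$$

The first claim follows from (20) by letting $n\to\infty$ and then $L\to\infty$.

Next, write $g=(\sqrt\varepsilon/\varepsilon_0)(h+\sqrt\varepsilon g)+g^\perp$. The Gaussian vector $g^\perp$ is independent of $(J,v_g)$ given $\varepsilon$, and its covariance is at most $I$. Hence $T_\varphi=\langle h,\varphi v_g\rangle/\varepsilon_0+o(1)$ in $L^2$. The variance of $\langle h,\varphi v_g\rangle$ over $g$ is at most $C\|h\|^2|V|_{\rm op}/n$, which proves the remaining claims. ∎

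We can now rewrite (18) as

$$t=\kappa x+h+(\mathcal DW-r_1)/\alpha-r_2,\tag{21}$$

where

$$r_2=\alpha^{-1}\mathsf E_g[(\beta_g-\beta)v_g-(\alpha_g-\alpha)Jv_g].$$

Lemma 2 gives $\mathsf E\|r_2\|^2\to0$.

**Monotone Scalar Estimator:** The next lemma shows that $m_j$ is determined by $t_j$. Its proof exchanges coordinates through a continuous rotation.

**Lemma 3.** *For two uniformly random indices $i,j$, the negative part of $(m_i-m_j)(t_i-t_j)$ tends to zero in probability.*

*Proof.* Let $\mathcal I$ be a uniformly random set of three indices. Identify $\mathbb R^3$ and $\mathrm{SO}(3)$ with the vectors supported on $\mathcal I$ and the rotations of those coordinates. Fix $M$ and work on $\{|x_{\mathcal I}|\le M\}$. Constants may depend on $M$, and all estimates are uniform in $R\in\mathrm{SO}(3)$ and $s\in\mathbb R^3$ with $|s|\le M$.

*Step 1: change of measure.* The quantities $m,H,V,\nu,\kappa,t,r_2$ depend on $(O,h)$ only through $(J,b+h)$. A prime denotes evaluation at

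$$\big(R^{\mathsf T}JR,\ R^{\mathsf T}(b+h)+s\big).$$

These are the data generated by the same $x$ when $(O,h)$ is replaced by $(OR,h')$, where $h'=R^{\mathsf T}h+s+R^{\mathsf T}J(x-Rx)$. The shift $h'-R^{\mathsf T}h$ is bounded and does not depend on $h$. For large $n$, the variance of $h$ is at least $\varepsilon_0/2$. A Gaussian change of measure and Cauchy–Schwarz thus give

$$\mathsf E|\Phi'|\le C(\mathsf E\Phi^2)^{1/2}\tag{22}$$

for every function $\Phi$ of $(O,h,\mathcal I)$. This also holds conditionally on $\varepsilon$.

Define

$$B_1^2=\sum_{i\in\mathcal I}\mathsf E_g(Jv_g)_i^2,\qquad B_2=\sum_{i\in\mathcal I}\big(|He_i|+|HJe_i|\big).$$

Averaging over $\mathcal I$ gives $\mathsf EB_1^2\le C$ and $\mathsf E[\varepsilon B_2^2]\le C$. The vectors $b_{\mathcal I}$, $h_{\mathcal I}$ and $t_{\mathcal I}$ are bounded in $L^2$, and so is $(\mathcal DW)_{\mathcal I}$, by (14).

For distinct $i,j\in\mathcal I$, the quantities $H_{ij}$, $(JV)_{ij}$ and $(r_2)_i$ tend to zero in $L^2$. For $(JV)_{ij}$, use $|V|^2\le K^2n|V|_{\rm op}$ and Lemma 2. By (22), the primed versions of all three tend to zero in $L^1$.

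*Step 2: stability of the average.* The derivative of $m'$ in $s$ is bounded by $B_2'$. At $s=0$, the argument for (15) bounds its derivative along a rotation by $C\varepsilon^{-1/2}(B_1'+|(b+h)_{\mathcal I}|)$. Integrating first along the rotation and then along the shift gives

$$\mathsf E|Rm'-m|\le C\varepsilon_-^{-1/2}.\tag{23}$$

By Lemma 2 and (22), $\nu'(\varphi)=\langle Rh',\varphi(J)Rm'\rangle/\varepsilon_0+o(1)$ in probability. Since $|Rh'-h|\le C$, it follows that $\alpha'-\alpha$ and $\kappa'-\kappa$ tend to zero in probability.

*Step 3: transformation of $t$.* Consider the utility function $u(R^{\mathsf T}\cdot)$ with common dither $h+Rs$. It satisfies (c), its averaged estimate is $Rm'$, and its field $W$ is $U=\zeta+Q(Rm'-x)$. For this system, (21) reads

$$Rt'=\kappa'x+h+Rs+(\mathcal DU-\tilde r_1)/\alpha'-Rr_2',$$

where $\tilde r_1$ is $r_1$ with $RH'R^{\mathsf T}$ in place of $H$. On $\mathcal I$, the entries of $r_1$ and $\tilde r_1$ are bounded by $C(1+B_2+B_2')/\sqrt n$, so they are negligible.

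Apply (10) to $U-W=Q(Rm'-m)$ and $j\in\mathcal I$. We have (23) and $|\mathcal D(U-W)|\le C\sqrt{n/\varepsilon_-}$. Since $B_1'\le C\sqrt n$, inequality (22) gives $\mathsf E(B_1')^2\le C\sqrt n$. Then (19), used for both systems, gives $\mathsf EN_j(U-W)^2\le Cn^{3/2}/\varepsilon_-$. Hence

$$\mathsf E(\mathcal DU-\mathcal DW)_j^2\le C/(\varepsilon_-\sqrt n)\to0.$$

Comparison with (21) now shows that

$$\mathsf E\big|t'_{\mathcal I}-R^{\mathsf T}t_{\mathcal I}-s\big|\to0.\tag{24}$$

*Step 4: symmetry.* For $\theta\in\mathbb R^3$, let

$$\mathcal K(\theta,R)=G_\varepsilon\big(R^{\mathsf T}(b+h-t_{\mathcal I})+\theta,\ R^{\mathsf T}JR\big).$$

Its derivative in $R$ along a generator $X=X_{ij}$, with $i,j\in\mathcal I$, is

$$-m'^{\mathsf T}X(t'_{\mathcal I}-\theta)+\mathrm{Tr}(XJ'V'),$$

where primes refer to $s=\theta-R^{\mathsf T}t_{\mathcal I}$. The term in $\kappa'$ drops out because $m'^{\mathsf T}Xm'=0$.

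On $\{|t_{\mathcal I}|\le M/2\}$, integrate the absolute value of this derivative over $|\theta|\le M/2$ and along a path from the identity to $R$. Change variables from $\theta$ to $s$. By (24) and Step 1, the integral tends to zero in mean. The function $\mathcal K$ is $2K$-Lipschitz in $\theta$, and $M$ is arbitrary. So

$$\mathcal K(\theta,R)-\mathcal K(\theta,I)\to0$$

in probability, locally uniformly in $\theta$.

If $R$ is a cyclic permutation of $\mathcal I$, separability of $u$ gives $\mathcal K(\theta,R)=\mathcal K(R\theta,I)$. Thus $\mathcal K(\cdot,I)$ is asymptotically invariant under cyclic permutations.

The mixed second differences of $s\mapsto G_\varepsilon(b+h+s,J)$ are integrals of the entries $H'_{ij}$, $i\ne j$, at $R=I$. They vanish in probability by Step 1, and do so locally uniformly by the Lipschitz bound. Hence $\mathcal K(\cdot,I)$ is asymptotically a sum of three functions of one variable. Cyclic invariance makes these functions agree up to constants. So $\mathcal K(\cdot,I)$ is also asymptotically invariant under transpositions.

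Finally, $\mathcal K(\cdot,I)$ is convex and has gradient $m_{\mathcal I}$ at $t_{\mathcal I}$. Transposing $t_i$ and $t_j$ therefore increases it by at least $-(m_i-m_j)(t_i-t_j)$. This increase is $o(1)$, which proves the lemma. ∎

**Fixed Point Equations:** We now also average over $(A_0,x,z)$. Define

$$\gamma=\zeta+h,\qquad\xi=t-\kappa x=\gamma-(J-\kappa)w.$$

The measure $\nu$, the empirical law of $(x_j,h_j,t_j,m_j)$, and the inner products among the vectors $J^iw$, $J^i\zeta$, $J^ih$ are tight. Pass to a subsequence along which they converge jointly in distribution, and keep the same symbols for the limits. All asymptotic relations become almost sure identities, with $\tau=F$.

By (21), $\xi=h+\mathcal DW/\alpha$. Apply (12) with weights $e^{i(\omega_1x_j+\omega_2h_j)}$ at rational frequencies. It shows that $\mathcal DW$ is empirically Gaussian and independent of $(x,h)$. Hence $(x_j,t_j)$ has the limit law of $(X,Y)$ in (7), with $\rho=\|\xi\|\ge\sqrt{\varepsilon_0}$. Second moments converge as well.

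By Lemma 3, the limit law of $(t_j,m_j)$ has monotone support. Since $Y$ has a density, this law is carried by the graph of a nondecreasing function $\eta$.

Lemma 2, (16) and (17) give, in the limit,

$$\begin{aligned}\mathcal D(\varphi w)&=\varphi w-\tau(\varphi)w+\nu(\varphi)p+\nu(\lambda\varphi)w,\\ \mathcal D(\varphi\gamma)&=\varphi\gamma-\tau(\varphi)h,\qquad\langle h,\varphi w\rangle=\varepsilon_0\nu(\varphi).\end{aligned}\tag{25}$$

Polarizing (11) gives $\langle U,\mathcal DU'\rangle+\langle U',\mathcal DU\rangle=2\langle\mathcal DU,\mathcal DU'\rangle$ for all these fields. By bilinearity, this extends to combinations with random coefficients, on which we let $\mathcal D$ act term by term. In particular,

$$\mathcal DU'=0\quad\Longrightarrow\quad\langle U',\mathcal DU\rangle=0.\tag{26}$$

Take $U'=h$ and $U=\varphi w$. Since $\langle h,p\rangle=-\varepsilon_0\nu(\lambda)$, we obtain

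$$\nu\big(\varphi\,(1-\nu(\lambda)+\chi\lambda)\big)=\chi\tau(\varphi).$$

With $\varphi=\lambda$, this gives $\chi\beta=\nu(\lambda)\alpha$, that is, $\nu(\lambda)=\chi\kappa$. Thus $D\nu=\chi F$ as measures.

Moreover, $|\nu(\varphi)|=|\langle\varphi h,m\rangle|/\varepsilon_0\le K\sqrt{\tau(\varphi^2)/\varepsilon_0}$, so $\nu$ has a density in $L^2(F)$. If $\chi>0$, it follows that $D>0$ holds $F$-almost everywhere, that $\nu=\chi D^{-1}F$, and that

$$\int D^{-1}dF=1,\qquad\chi^2\int D^{-2}dF\le K^2/\varepsilon_0.\tag{27}$$

If $\chi=0$, then $D=1$ and $\kappa=\tau(\lambda)$. In both cases, the second equation in (8) holds.

Now set $d=w-\chi\xi=D(J)w-\chi\gamma$. Substituting $D\nu=\chi F$ into (25) gives

$$\mathcal D(\varphi d)=\varphi d-\tau(\varphi)d,$$

and in particular $\mathcal Dd=0$. We have $\langle d,h\rangle=\varepsilon_0\chi-\chi\varepsilon_0=0$. Then (26) yields

$$\langle d,\xi\rangle=0,\qquad\langle d,\varphi\gamma\rangle=0,\qquad\langle d,\varphi d\rangle=\tau(\varphi)\|d\|^2.\tag{28}$$

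The first relation gives $\langle w,\xi\rangle=\chi\rho^2$, which is the first equation in (8). It also gives $q=\|d\|^2+\chi^2\rho^2$.

Assume (f). The bound in (27) forces $D(\lambda_-)\ge\chi/C$. Also $D\ge1-c\chi$ and $\chi\le K/\sqrt{\varepsilon_0}$. Hence

$$1/C\le D\le C\quad\text{on }[\lambda_-,c].\tag{29}$$

Relations (28) extend to continuous $\varphi$ by approximation. With $\Theta(\lambda)=(\lambda-\kappa)/D(\lambda)$, the definitions of $\xi$ and $d$ give

$$\xi=D(J)^{-1}\gamma-\Theta(J)d.\tag{30}$$

Take squared norms, and use (28) and $\langle\gamma,\varphi\gamma\rangle=\int(\sigma_0^2\lambda+\varepsilon_0)\varphi\,dF$. The result is (9). We have proved the following.

**Proposition 2.** *Let (a)–(e) hold, and use a two-level dither with fixed $\varepsilon_0\in(0,1]$ that is vanishing in the sense of (6). Let $\mu_n$ be the empirical law of $(x_j,t_j,m_j)$.*

*Every subsequence has a further subsequence along which $(\kappa,\chi,\mu_n)$ converges in distribution. Almost surely, the limit of $\mu_n$ is the law of $(X,Y,\hat X)$ in (7), with $\kappa>0$, $\rho^2\ge\varepsilon_0$ and $\eta$ nondecreasing, and (8) holds. If (f) holds, then so does (9).*

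**Gain of Averaging:** It remains to show that $m$ differs from a single MAP estimate. Assume (a)–(g). For a two-level dither with deterministic $\varepsilon$, let

$$\Delta_n(\varepsilon)=\mathsf E\|v_g-m\|^2=\mathsf E\|v_g-x\|^2-\mathsf E\|m-x\|^2.$$

This is nondecreasing in $\varepsilon$, since the total dither is fixed. Fix $\varepsilon\le\varepsilon_0/2$, and draw $\varepsilon'$ as in (6). For $a=1,2$, let $h^a=h+\tilde h^a$, where the $\tilde h^a$ are independent and white with variance $\varepsilon-\varepsilon'$.

Let $m^a$ be the averaged estimate with common dither $h^a$ and level $\varepsilon'$. Let $v^1$ be one of the estimates averaged in $m^1$. Put $\Delta_1=\|v^1-m^1\|$ and $\Delta_2=\|m^1-m^2\|$. The variance decomposition gives

$$\mathsf E[\Delta_1^2+\Delta_2^2]\le2\Delta_n(\varepsilon).\tag{31}$$

Pass to a joint subsequential limit for both copies, including $\Delta_1$. The preceding derivation applies to each copy. Lemma 1, applied to linear combinations of $W^1$ and $W^2$, shows that $(\xi^1,\xi^2)$ is empirically jointly Gaussian and independent of $x$. Thus

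$$\ell=\min_{\theta\in\mathbb R}\|\xi^1-\theta\xi^2\|$$

is the conditional standard deviation of $\xi^1$ given $(x,\xi^2)$.

*Step 1: comparing $\ell$ with $\Delta_2$.* Gaussian regression of one common dither on the other gives $\langle d^1,h^2\rangle=\langle d^2,h^1\rangle=0$. By (26), it follows that

$$\langle d^a,\varphi\gamma^{a'}\rangle=0,\qquad\langle d^a,\varphi d^{a'}\rangle=\tau(\varphi)\langle d^a,d^{a'}\rangle$$

for all $a,a'$. At the minimizing $\theta$, (30) gives

$$\ell^2\ge\int\Big[\frac{\varepsilon_0}2\Big(\frac1{D_1}-\frac\theta{D_2}\Big)^2+\frac\varepsilon{D_1^2}+\|\Theta_1(\lambda)d^1-\theta\Theta_2(\lambda)d^2\|^2\Big]dF.\tag{32}$$

By (27) and Jensen's inequality, $\ell^2\ge\varepsilon$ and $|1-\theta|\le C\ell$. By (29), the $L^2(F)$ norm of $D_1-D_2$ is then at most $C\ell$. This function is affine with slope $\chi_1-\chi_2$, and $F$ is not a point mass. So $|\chi_1-\chi_2|\le C\ell$.

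Next, integrate the identity

$$\Theta_1-\Theta_2=\frac{\kappa_2-\kappa_1+(\chi_2-\chi_1)(\lambda-\kappa_1)(\lambda-\kappa_2)}{D_1D_2}$$

against $F$. The left side integrates to zero by (8), so

$$|\kappa_1-\kappa_2|+\sup_{[\lambda_-,c]}|\Theta_1-\Theta_2|\le C|\chi_1-\chi_2|.\tag{33}$$

Since $\int\Theta_1^2dF\ge1/C$, the last term in (32) yields $\|d^1-d^2\|\le C\ell$. Also $\|\xi^1-\xi^2\|\le C\ell$, and $w^a=d^a+\chi_a\xi^a$. Hence $\Delta_2\le C\ell$.

Conversely, $\chi_a=\langle h^a,m^a\rangle/\varepsilon_0$ gives $|\chi_1-\chi_2|\le C(\Delta_2+\sqrt\varepsilon)$. Use (33) and $\xi^a=\gamma^a-(J-\kappa_a)w^a$ to bound $\|\xi^1-\xi^2\|$. Together, these estimates give

$$\ell>0,\qquad\Delta_2\le C\ell,\qquad\ell\le C(\Delta_2+\sqrt\varepsilon).\tag{34}$$

*Step 2: a small $\Delta_1$ makes $\eta_1$ steep.* Optimality in one coordinate and $J_{jj}\le c$ imply that $v^1_j$ is a point where $u(v)+cv^2/2$ touches its convex envelope. By (g), there is therefore an interval $(v_-,v_+)\subset[\min\mathbb X,\max\mathbb X]$ that no entry of $v^1$ enters. Write its length as $3\vartheta>0$.

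The local field of $v^1$ is

$$P=b+h^1+\sqrt{\varepsilon'}g-Jv^1=t^1-\kappa_1m^1-J(v^1-m^1)+\sqrt{\varepsilon'}g.$$

Compare $v_j^1$ with $\max\mathbb X$ and with $\min\mathbb X$. This gives a constant $M_0$ such that $P_j>M_0$ forces $v_j^1\ge v_+$, while $P_j<-M_0$ forces $v_j^1\le v_-$.

Let $M=M_0+cK+2$. On any fixed bounded interval, the limiting density of $t^1_j$ is at least $1/C$. Suppose $\eta_1(M)<v_+-\vartheta$. Then, up to a vanishing fraction, the indices with $t_j^1\in[M-1,M]$ satisfy $|(J(v^1-m^1))_j|\ge1/2$ or $|v_j^1-m_j^1|\ge\vartheta$. Markov's inequality gives $\Delta_1^2\ge1/C$. The same argument applies at $-M$.

So either $\Delta_1^2\ge1/C$, or both points

$$t_-=\sup\{r:\eta_1(r)\le v_-+\vartheta\},\qquad t_+=\inf\{r:\eta_1(r)\ge v_+-\vartheta\}$$

lie in $[-M,M]$. Consider the second case. Between these points, $\eta_1$ is at distance at least $\vartheta$ from every possible entry of $v^1$. Hence

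$$t_+-t_-\le C\Delta_1^2.\tag{35}$$

*Step 3: a steep $\eta_1$ is unstable.* The estimate $\hat X^2$ is a function of $(X,\xi^2)$. Taking two conditionally independent copies of $Y^1$, we obtain

$$\Delta_2^2\ge\mathsf E\operatorname{Var}\big(\eta_1(Y^1)\mid X,\xi^2\big)=\tfrac12\mathsf E\Big[\eta_1\big(\bar Y+\tfrac{\ell}{\sqrt2}Z'\big)-\eta_1\big(\bar Y-\tfrac{\ell}{\sqrt2}Z'\big)\Big]^2.$$

Here $Z'$ is standard Gaussian and independent of $\bar Y$. The variable $\bar Y$ is $\kappa_1X$ plus independent Gaussian noise of variance $\rho_1^2-\ell^2/2\in[\varepsilon_0/2,C]$. Restrict to $Z'\ge\sqrt2$, and use monotonicity and Cauchy–Schwarz:

$$\Delta_2^2\ge\frac1C\int_{t_--\ell}^{t_++\ell}[\eta_1(r+\ell)-\eta_1(r-\ell)]^2dr\ge\frac{(2\ell\vartheta)^2}{C(t_+-t_-+2\ell)}.$$

Since $\Delta_2\le C\ell$ and $\ell>0$, this implies $t_+-t_-+2\ell\ge1/C$. By (34) and (35), in both cases of Step 2,

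$$\Delta_1^2+\Delta_2+\sqrt\varepsilon\ge1/C\quad\text{almost surely}.$$

The constant depends neither on $\varepsilon$ nor on the subsequence. For all sufficiently small $\varepsilon$, (31) therefore bounds $\liminf_n\Delta_n(\varepsilon)$ below by a fixed positive constant. Monotonicity in $\varepsilon$ completes the proof of the following.

**Proposition 3.** *Let (a)–(g) hold, and fix the total dither variance $\varepsilon_0\in(0,1]$. There is a constant $\Delta_0>0$ such that, for every fixed $\varepsilon\in(0,\varepsilon_0]$,*

$$\liminf_{n\to\infty}\Big(\mathsf E\|v_g-x\|^2-\mathsf E\|m-x\|^2\Big)\ge\Delta_0.$$

*The constant $\Delta_0$ may depend on $\varepsilon_0$ and on the model, but not on $\varepsilon$.*

By a diagonal argument, a positive gain persists if $\varepsilon_-$ in (6) tends to zero slowly enough. The decoupling of Proposition 2 and a positive gain then hold for the same estimator.

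If $\sigma_0^2J\succeq\varepsilon_0I$, the noise $A^{\mathsf T}z$ already contains a white component of variance $\varepsilon_0$. The remainder is Gaussian with covariance $\sigma_0^2J-\varepsilon_0I$. The derivation uses $\zeta$ only through its norm, its covariance, and the fact that it rotates with $O$. Propositions 2 and 3 then apply with $v_g$ equal to the *undithered* estimate (2), and with $\varepsilon_0$ deleted from (9). In this reading, $m$ is the average of $\hat x$ over a small white part of the physical noise. It describes the MAP estimate, but the receiver cannot compute it.

## V. Conclusion

Within the constraints of Section II, a Gaussian decoupled channel does not require convexity or replica symmetry. It is obtained by averaging the estimator over a weak dither, and the debiased average gives confidence intervals even for nonseparable and combinatorial utility functions. Under (f) and (g), the part removed by averaging has positive power, and it only adds to the mean square error. This suggests identifying the Gaussian term of [1] with the part of the estimate that survives a small perturbation, and the interference terms with the part that does not. We have not proved that identification term by term.

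Several questions remain. We have not expressed $\eta$ in terms of $u$, nor shown that the limit in Proposition 2 is unique. Our bound on the gain is not uniform as $\varepsilon_0\to0$. Each $v_g$ also requires solving (2) exactly. Since $m$ obeys RS equations, it is natural to ask when message passing can compute it directly, even if (2) itself is hard.
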